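# Randomized strong rank-revealing QR with optimal oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rows a random sketch $M^{sk}=\Omega M$ needs if the $k$ pivots of a strong rank-revealing QR factorization of an arbitrary $m\times n$ matrix $M$ are chosen from the sketch alone. With probability $1-\delta$, a Gaussian sketch with $k+O(\epsilon^{-2}\log(n/\delta))$ rows yields the Gu–Eisenstat bounds with $f=1+\epsilon$. For $k\le n/2$, no oblivious sketch and no selection rule can reduce this oversampling by more than a constant factor. The rule that attains it is expensive, so we also give a polynomial-time algorithm that needs $k+O(\sqrt k\,\log^{3/2}(2k)\log n)$ rows for fixed $\epsilon$ and $\delta$. Both rules choose the pivots at random, which lets us control their dependence on $\Omega$.

## 1 Introduction

Column subset selection, rank estimation and null space approximation can all be based on a partial QR factorization with suitable pivots. For $M\in\mathbb R^{m\times n}$, write it as
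$$
M\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\tag{1}
$$
with $\Pi$ a permutation, $Q$ orthogonal and $R_{11}$ upper triangular of order $k$. For any $f>1$, the strong rank-revealing QR (RRQR) algorithm of Gu and Eisenstat [12] finds $\Pi$ such that, for all $i$ and $j$,
$$
1\le\frac{\sigma_i(M)}{\sigma_i(R_{11})},\ \frac{\sigma_j(R_{22})}{\sigma_{k+j}(M)}\le\sqrt{1+f^2k(n-k)},\qquad |(R_{11}^{-1}R_{12})_{ij}|\le f,\tag{2}
$$
where $0/0$ is read as $1$. It stops when no column interchange increases the volume of the selected columns by more than a factor $f$. The role of this condition in rank revelation is studied in [5].

Pivoting requires much data movement. Randomized algorithms [7, 14] therefore choose the pivots on a sketch $M^{sk}=\Omega M$ with $d$ rows, and then factor $M\Pi$ without pivoting. We call $p=d-k$ the oversampling. For greedy pivoting on the sketch, Xiao, Gu and Langou [20] state guarantees with logarithmic oversampling. Their singular value bounds are exponential in $k$, and their argument treats $\Omega$ as Gaussian conditionally on $\Pi$. The bias caused by the dependence of the pivots on the sketch is discussed by Duersch and Gu [7].

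The closest work is that of Grigori and Xue [11], who compute a strong RRQR of the sketch. Their Theorem 4.1 gives (2), with $f$ enlarged by the factor $\sqrt{(1+\epsilon)/(1-\epsilon)}$, when $\Omega$ is an $\epsilon$-embedding of the whole range of $M$. This requires $d\ge\operatorname{rank}M$. The same hypothesis appears in the treatment of general matrices in [10] and in the survey [9].

Theorem 4.3 of [11] asserts that an oblivious embedding for subspaces of dimension $k+1$ is enough. Its proof applies the embedding property to a subspace that depends on $\Omega$, and we show that the assertion fails when $n$ is large (Remark 5.1). A union bound over all sets of $k+1$ columns repairs the proof, at the price of a sketch with $O(k\log(en/k))$ rows.

We show that an additive logarithm suffices. If $\Omega$ is Gaussian and
$$
d\ \ge\ k+450\,\epsilon^{-2}\log(n/\delta),
$$
then pivots drawn suitably from the sketch satisfy (2) with $f=1+\epsilon$, with probability at least $1-\delta$, for every $M$ of rank at least $k$. The table compares the bounds for fixed $f>1$ and fixed small $\delta$.

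| Selection rule | Number of rows |
|---|---|
| Strong RRQR of the sketch [11, Theorem 4.1] | $O(\operatorname{rank}M)$ |
| Strong RRQR of the sketch, with the union bound | $O(k\log(en/k))$ |
| Algorithm 1 (Theorem 4.1) | $k+O(\log n)$ |
| Algorithm 2, polynomial time (Theorem 4.2) | $k+O(\sqrt k\log^{3/2}(2k)\log n)$ |
| Any rule, any oblivious sketch (Theorem 5.1) | at least $k-1+c\log(n-k)$ |

A sketch this small can have a strong RRQR whose pivots are far from locally maximal for $M$ (Proposition 5.1), so the way the pivots are found matters. We draw them with probabilities proportional to a high power of the sketched volume.

Such draws are instances of the exponential mechanism [15]. They are related to volume sampling, which was combined with random projection in [6], and to Gibbs pivoting [2]. The idea that randomized choices permit the reuse of a sample, at a cost of order $\sqrt T$ for $T$ choices, comes from adaptive data analysis [1, 8, 18]. Its applications to sketching [3, 13] keep about $\sqrt T$ independent copies of a sketch. Here a single sketch is used, and only its oversampling grows.

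Section 2 fixes notation and recalls the facts we use. Section 3 studies sketched volumes and distances when the columns are selected using $\Omega$. Section 4 gives the algorithms and proves their rank-revealing properties. Section 5 contains the lower bounds.

## 2 Preliminaries

This section relates (2) to ratios of volumes and describes how a Gaussian sketch changes one such ratio.

### 2.1 Notations

Throughout, $M=(a_1,\dots,a_n)$, $1\le k<n$ and $\operatorname{rank}M\ge k$. Arithmetic is exact. The submatrix with column indices in $S$ is $M_S$, and $S$ is *independent* if $M_S$ has full column rank. We write $S-i+j$ for $(S\setminus\{i\})\cup\{j\}$.

The volume of a matrix $A$ is $V(A)=\sqrt{\det(A^TA)}$, its pseudoinverse is $A^+$, and the norm of its $j$th column is $\gamma_j(A)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The letter $C$ denotes absolute constants whose value may change.

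### 2.2 Strong rank-revealing QR factorization

For an independent set $S$ of size $k$, let
$$
\rho(M,S)=\max_{i\in S,\ j\notin S}\frac{V(M_{S-i+j})}{V(M_S)}.
$$

**Theorem 2.1** ([12, Lemma 3.1 and Theorem 3.2]). *If $\rho(M,S)\le f$ and $\Pi$ moves $S$ to the leading positions, then (1) satisfies (2).*

We also use the elementary identity
$$
V(M_{J+j})=V(M_J)\operatorname{dist}(a_j,\operatorname{range}M_J).\tag{3}
$$

### 2.3 Random sketching

Except in Theorem 5.1, $\Omega\in\mathbb R^{d\times m}$ has independent standard normal entries and $d=k+p$. Our algorithms do not depend on its scaling.

Let $J+j$ be independent, with $j\notin J$. The *frame* of the pair $(J,j)$ is the orthonormal factor $U$ in the thin QR factorization of $(M_J,a_j)$. Let $Y(J,j)$ be the squared distance from the last column of $\Omega U$ to the span of its other columns. Then
$$
\operatorname{dist}(\Omega a_j,\operatorname{range}M^{sk}_J)^2=Y(J,j)\operatorname{dist}(a_j,\operatorname{range}M_J)^2.\tag{4}
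$$
As in [11], a ratio of volumes that differ in one column is a ratio of two distances. If $J+i$ and $J+j$ are independent, (3) and (4) give
$$
\frac{V(M_{J+j})}{V(M_{J+i})}=\frac{V(M^{sk}_{J+j})}{V(M^{sk}_{J+i})}\sqrt{\frac{Y(J,i)}{Y(J,j)}}.\tag{5}
$$

Let $v$ be the last column of $U$. For a fixed pair, $Y(J,j)$ has the $\chi^2_{d-|J|}$ distribution, even conditionally on $\Omega(I-vv^T)$. For $0<x\le1$, Chernoff's bound gives
$$
\mathbb P(\chi^2_\nu>\nu e^{x})\le e^{-\nu x^2/6},\qquad \mathbb P(\chi^2_\nu<\nu e^{-x})\le e^{-\nu x^2/6}.\tag{6}
$$

Finally, real martingale differences $\Delta_r$ satisfy [17, Theorem 2.1]
$$
\Big\|\sum_r\Delta_r\Big\|_{L^{2q}}^2\le(2q-1)\sum_r\|\Delta_r\|_{L^{2q}}^2,\qquad q\ge1.\tag{7}
$$
The same holds for matrix-valued differences: apply (7) to $\langle\Delta_r,\Gamma\rangle$, where $\Gamma$ is an independent standard Gaussian matrix.

## 3 Random sketching, volumes, and adaptively selected columns

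By (5), we need $Y(J,j)$ to be close to $p$ for pairs with $|J|=k-1$ that are chosen after seeing the sketch. We treat a single draw of a whole set of columns first, and then a sequence of draws.

### 3.1 A single draw

Let $\nu=p+1$ and fix a unit vector $v\in\mathbb R^m$. Write $\mathbb E_0$ and $\mathbb P_0$ for expectation and probability given $\Omega_0=\Omega(I-vv^T)$. Thus only the Gaussian vector $\Omega v$ is integrated out. Resampling this vector changes each sketched volume only slightly.

**Lemma 3.1.** *Let $S$ be independent of size $k$, and put $X_S=V(M^{sk}_S)^2/\mathbb E_0V(M^{sk}_S)^2$. For every integer $1\le a\le\nu/4$, almost surely $\mathbb E_0X_S^{\pm a}\le e^{4a^2/\nu}$.*

*Proof.* Multiplying $M_S$ on the right by an orthogonal matrix, we may assume $v^TM_S=(0,\dots,0,c)$. The first $k-1$ columns of $\Omega M_S$ are then functions of $\Omega_0$. The last column is a function of $\Omega_0$ plus $c\,\Omega v$.

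If $c=0$, then $X_S=1$. Otherwise, by (3), $X_S$ is conditionally a noncentral $\chi^2_\nu$ variable, with some noncentrality $\theta\ge0$, divided by its mean $\nu+\theta$.

The $j$th cumulant of $X_S$ is $2^{j-1}(j-1)!\,(\nu+j\theta)/(\nu+\theta)^j$. By Bernoulli's inequality it is largest at $\theta=0$. Moments are polynomials in the cumulants with nonnegative coefficients, so
$$
\mathbb E_0X_S^a\le\mathbb E(\chi_\nu^2/\nu)^a=\prod_{j=0}^{a-1}(1+2j/\nu)\le e^{a^2/\nu}.
$$
For $\lambda>0$ and $w=\lambda/(\nu+\theta)$,
$$
\mathbb E_0e^{-\lambda X_S}=(1+2w)^{-\nu/2}e^{-\theta w/(1+2w)}\le(1+2\lambda/\nu)^{-\nu/2},
$$
because $\frac{1+2\lambda/\nu}{1+2w}=1+\frac{2\theta w}{\nu(1+2w)}$. Integrating against $\lambda^{a-1}/(a-1)!$ gives
$$
\mathbb E_0X_S^{-a}\le\mathbb E(\chi_\nu^2/\nu)^{-a}=\prod_{j=1}^a(1-2j/\nu)^{-1}\le e^{4a^2/\nu}.\qquad\square
$$

Let $b$ be a positive integer. Given $\Omega$, draw a set $\hat S$ of size $k$ with probabilities
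$$
\pi_S(\Omega)=\frac{V(M^{sk}_S)^{2b}}{\sum_{|A|=k}V(M^{sk}_A)^{2b}}.\tag{8}
$$
The next lemma replaces the union bound over sets of columns. It can be applied with a different vector $v$ for each $S$.

**Lemma 3.2.** *Let $16b\le\nu$, let $S$ be independent of size $k$, and let $E$ be an event determined by $\Omega$ with $\mathbb P_0(E)\le\alpha$ almost surely. Then*
$$
\mathbb P(E\mid\hat S=S)\le\sqrt\alpha\;e^{48b^2/\nu}.
$$

*Proof.* For independent sets $A$ of size $k$, take weights $w_A$ that sum to one and are proportional to $(\mathbb E_0V(M^{sk}_A)^2)^b$. They depend only on $\Omega_0$. With $\bar X=\sum_Aw_AX_A^b$ we have $\pi_S=w_SX_S^b/\bar X$.

By convexity and Lemma 3.1, $\mathbb E_0\bar X^2\le e^{16b^2/\nu}$ and $\mathbb E_0\bar X^{-4}\le e^{64b^2/\nu}$. Hölder's inequality gives
$$
\mathbb E_0[\pi_S1_E]\le w_S\sqrt\alpha\,(\mathbb E_0X_S^{4b})^{1/4}(\mathbb E_0\bar X^{-4})^{1/4}\le w_S\sqrt\alpha\,e^{32b^2/\nu}.
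$$
The Jensen and Cauchy–Schwarz inequalities give
$$
\mathbb E_0\pi_S\ge\frac{w_S}{\mathbb E_0[\bar XX_S^{-b}]}\ge w_Se^{-16b^2/\nu}.
$$
Hence $\mathbb E_0[\pi_S1_E]\le\sqrt\alpha\,e^{48b^2/\nu}\,\mathbb E_0\pi_S$. Take expectations and divide by $\mathbb E\pi_S=\mathbb P(\hat S=S)$. $\square$

### 3.2 A sequence of draws

**Definition 3.1.** A *$(\beta,T)$-procedure* makes at most $T$ successive draws. Whether another draw is made, and its finite list of options, are determined by the earlier outcomes. An option $o$ has a value $x_o(\Omega)=c_o\sqrt{Y_o/Y_o'}$, where $c_o>0$ does not depend on $\Omega$, and each of $Y_o,Y_o'$ is either $1$ or a variable $Y(J,j)$ with $|J|<k$. The option is drawn with probability proportional to $x_o^\beta$.

The *transcript* $\tau$ is the sequence of outcomes. Let $\pi_\tau(\Omega)$ be its probability given $\Omega$, and put
$$
s=\|\nabla_\Omega\log\pi_\tau(\Omega)\|.
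$$
This random variable measures the sensitivity of the outcome to the sketch. We bound $s$, and then bound the bias of $Y$ in terms of $s$. Both steps use Gaussian integration by parts with resolvents, a standard device in random matrix theory [16].

For a vector field $\phi$ on $\mathbb R^{d\times k}$, let $\mathcal D\phi(H)=\operatorname{div}\phi(H)-\langle H,\phi(H)\rangle$. For a scalar function $h$ we have $\mathcal D(h\phi)=h\mathcal D\phi+\langle\nabla h,\phi\rangle$. Given $H$ of full column rank and $z\ge0$, define
$$
K=(H^TH+zI)^{-1},\quad t=\operatorname{tr}K,\quad u=Ke_k,\quad\mu=e_k^Tu,\quad\ell=\|u\|^2/\mu,
$$
and the two fields
$$
\xi=HK,\qquad\zeta=Huu^T/\mu.
$$
If $z=0$ and $H=\Omega U$ for the frame $U$ of $(J,j)$, then $1/\mu=Y(J,j)$.

**Lemma 3.3.** *The following relations hold.*

(a) *$\|\xi\|^2\le t$, $\ \langle\nabla t,\xi\rangle\ge-2t^2$, and $\mathcal D\xi=(p+z+zt)t-k-\|\xi\|^2$.*

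(b) *$\zeta=-\frac12\nabla\log\mu$, $\ \|\zeta\|^2\le\ell$, $\ z\ell\le1$, and $\mathcal D\zeta=(p+z+2zt)\ell-1-t+\vartheta$ with $|\vartheta|\le2\ell$.*

(c) *If $z=0$, then $\vartheta=0$ and $\langle\nabla\ell,\zeta\rangle\ge-2t\ell$.*

*Proof.* Put $W=H^TH$. The derivative of $K$ in a direction $E$ is $-K(E^TH+H^TE)K$. The linear maps $E\mapsto AEB$ and $E\mapsto AE^TB$ have traces $\operatorname{tr}A\operatorname{tr}B$ and $\langle A,B\rangle$. Also $0\preceq WK\preceq I$ and $\operatorname{tr}(WK)=k-zt$.

(a) These rules give $\operatorname{div}\xi=d\,t-\|\xi\|^2-(k-zt)t$ and $\langle H,\xi\rangle=k-zt$. Moreover, $\|\xi\|^2=\operatorname{tr}(WK^2)\le t$ and $\langle\nabla t,\xi\rangle=-2\operatorname{tr}(WK^3)\ge-2t^2$.

(b) We have $\nabla\mu=-2Huu^T$ and $\|Hu\|^2=\mu(1-z\ell)$. Hence $z\ell\le1$, $\|\zeta\|^2=(1-z\ell)\ell$ and $\langle H,\zeta\rangle=1-z\ell$. Differentiating the three factors of $Huu^T$ in turn gives
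$$
\operatorname{div}(Huu^T)=d\|u\|^2-\big[u^TWKu+(k-zt)\|u\|^2\big]-\big[t\|Hu\|^2+u^TWKu\big].
$$
The derivative of $1/\mu$ contributes $2\|\zeta\|^2$ to $\operatorname{div}\zeta$. The formula follows, with $\vartheta=2\|\zeta\|^2-2u^TWKu/\mu$. Both $\|\zeta\|^2$ and $u^TWKu/\mu$ lie in $[0,\ell]$.

(c) For $z=0$, both of these quantities equal $\ell$. The derivatives of $u$ and $\mu$ in the direction $\zeta$ are $-Ku-\ell u$ and $-2\ell\mu$. Therefore $\langle\nabla\ell,\zeta\rangle=-2u^TKu/\mu\ge-2t\ell$. $\square$

Now assign a frame $U_\tau$ with at most $k$ columns to each transcript, and let $H=\Omega U_\tau$. For every set $\mathcal B$ of transcripts of positive probability,
$$
\big|\mathbb E[\mathcal D\phi(H)\mid\mathcal B]\big|\le\mathbb E\big[\,\|\phi(H)\|\,s\mid\mathcal B\,\big].\tag{9}
$$
To see this, fix $\tau$ and complete $U_\tau$ to an orthogonal matrix. Integration by parts in the entries of $\Omega U_\tau$ gives
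$$
\mathbb E_\Omega[\pi_\tau\,\mathcal D\phi(\Omega U_\tau)]=-\mathbb E_\Omega\big[\pi_\tau\,\langle\phi(\Omega U_\tau),(\nabla\log\pi_\tau)U_\tau\rangle\big].
$$
Summing over $\tau\in\mathcal B$ yields (9).

The integration by parts is valid for the fields used below. All functions involved are smooth outside the set where some sketched frame loses rank. This is an algebraic set of codimension at least $p+1\ge2$, so almost every line parallel to a coordinate axis misses it.

For integrability, note that there are finitely many transcripts and $\pi_\tau\le1$. The norm of $\nabla\log\pi_\tau$ is at most a constant times a finite sum of terms $\|(\Omega U)^+\|$. These have finite moments of order $p$, since their squares are sums of reciprocals of $\chi^2$ variables with at least $p+1$ degrees of freedom. In Lemma 3.4, the fields and their first derivatives are bounded by a polynomial in $\|H\|$ times $1+\|H^+\|^{4q+4}$, and $p\ge16q$. In Lemma 3.5, they are bounded by a polynomial in $\|H\|$.

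**Lemma 3.4.** *Let $q\ge1$ be an integer, $\beta\ge1$ and $p\ge16q\beta\sqrt T$. Every $(\beta,T)$-procedure satisfies*
$$
\|s\|_{L^{2q}}\le\frac{32\,q\beta\sqrt{Td}}{p}.
$$

*Proof.* Put $\kappa=\|s\|_{L^{2q}}$, which is finite. Take $z=0$ and any assignment of frames. Lemma 3.3 gives
$$
\mathcal D(t^{q-1}\xi)\ge(p-2q+1)t^q-kt^{q-1},\qquad
\mathcal D(\ell^{q-1}\zeta)\ge p\ell^q-(1+2qt)\ell^{q-1}.
$$
These inequalities also hold for frames with $k'<k$ columns, since then $d-k'>p$. By (9), with $\mathcal B$ the set of all transcripts, and Hölder's inequality,
$$
\tfrac p2\|t\|_{L^q}\le k+\kappa\|t\|_{L^q}^{1/2},\qquad
p\|\ell\|_{L^q}\le1+2q\|t\|_{L^q}+\kappa\|\ell\|_{L^q}^{1/2}.
$$
The first inequality implies $\|t\|_{L^q}\le4k/p+4\kappa^2/p^2$. The second then implies
$$
\|\ell\|_{L^q}\le\frac2p+\frac{4q}{p}\|t\|_{L^q}+\frac{\kappa^2}{p^2}\le\frac{16qd+2\kappa^2}{p^2}.\tag{10}
$$

Let $X_r=\nabla_\Omega\log x_o$, where $o$ is the option chosen at draw $r$, and let $X_r=0$ once the procedure has ended. Let $\mathcal F_r$ be generated by $\Omega$ and the first $r$ outcomes. Differentiating the probability of each draw gives
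$$
\nabla\log\pi_\tau=\beta\sum_{r=1}^T\big(X_r-\mathbb E[X_r\mid\mathcal F_{r-1}]\big),
$$
which is a sum of martingale differences.

By Lemma 3.3(b), $\|X_r\|\le\sqrt\ell+\sqrt{\ell'}$, where $\ell$ and $\ell'$ belong to two frames determined by $\tau$. Both obey (10). Hence (7) gives
$$
\kappa^2\le2qT\cdot16\beta^2\cdot\frac{16qd+2\kappa^2}{p^2}\le\frac{512\,q^2\beta^2Td}{p^2}+\frac{\kappa^2}{4},
$$
and the claim follows. $\square$

The next lemma compares $s$ with $\sqrt d$, although $Y$ has only $p+1$ degrees of freedom. This is what keeps the oversampling near $\sqrt T$.

**Lemma 3.5.** *Let $p\ge16$, and let $\mathcal B$ be a set of transcripts of positive probability with $\Phi^2:=\mathbb E[s^2\mid\mathcal B]\le d$. Assign to each $\tau\in\mathcal B$ a pair $(J_\tau,j_\tau)$ with $|J_\tau|=k-1$ and $J_\tau+j_\tau$ independent of size $k$. Then*
$$
\left|\mathbb E\Big[\log\frac{Y(J_\tau,j_\tau)}{p}\,\Big|\,\mathcal B\Big]\right|\le C\left(\frac1{\sqrt p}+\frac{\Phi}{\sqrt d}\log\frac{ed}{p}\right).
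$$

*Proof.* Write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal B]$, and let $U_\tau$ be the frame of the pair. For $z\ge0$, let $\bar t$ be the positive root of $(p+z+z\bar t)\bar t=k$. Define the deterministic quantities
$$
N=p+z+z\bar t=k/\bar t,\qquad A=p+z+2z\bar t,\qquad\bar\ell=(1+\bar t)/A.
$$
Then $N(0)=p$, $\ p+z\le N\le d+z$, $\ A\ge N$, and $N(1+\bar t)=N+k\ge d$. Differentiating the equation for $\bar t$ gives $\partial_z\log N=\bar\ell$, whereas $\partial_z\log\mu=-\ell$. We compare $\mathbb E'\ell$ with $\bar\ell$ for each $z>0$, and then integrate over $z$.

*Step 1: $t$ is close to $\bar t$.* Put $h=(t-\bar t)/(t+\bar t)$ and $D=(t-\bar t)^2/(t+\bar t)$. Then $t\le D+3\bar t$ and $\|h\xi\|^2\le D$. Lemma 3.3(a) gives
$$
\mathcal D\xi=(t-\bar t)(N+zt)-\|\xi\|^2,\qquad\langle\nabla h,\xi\rangle\ge-4\bar t.
$$
Thus $\mathcal D(h\xi)\ge(N-1)D-7\bar t$, and (9) yields
$$
(N-1)\,\mathbb E'D\le7\bar t+\Phi\sqrt{\mathbb E'D}.
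$$
Since $\Phi^2\le N(1+\bar t)$, it follows that $\mathbb E'D\le C(1+\bar t)/N$. By Cauchy–Schwarz,
$$
\mathbb E'|t-\bar t|\le\sqrt{\mathbb E'D\,(\mathbb E'D+4\bar t)}\le C(1+\bar t)/\sqrt N.\tag{11}
$$

*Step 2: $\mathbb E'\ell$ is close to $\bar\ell$.* By Lemma 3.3(b),
$$
\mathcal D\zeta=A\ell-(1+\bar t)+(2z\ell-1)(t-\bar t)+\vartheta,\qquad|2z\ell-1|\le1.
$$
Let $x=\mathbb E'\ell/\bar\ell$. Apply (9) and (11), and divide by $1+\bar t$. This gives
$$
|x-1|\le\frac C{\sqrt N}+\frac{2x}{N}+\frac{\Phi\sqrt x}{\sqrt{N+k}}.
$$
As $N\ge16$ and $\Phi^2\le N+k$, this forces $x\le C$. Consequently,
$$
|\mathbb E'\ell-\bar\ell|\le C\bar\ell\left(\frac1{\sqrt N}+\frac\Phi{\sqrt{N+k}}\right).
$$

*Step 3: integration.* We have $-\|H\|^2/z\le\log(z\mu)\le0$ and $N/z\to1$. Hence $\mathbb E'\log(N\mu)\to0$ as $z\to\infty$. At $z=0$ we have $N\mu=p/Y$. Since $\ell\ge0$, expectation and integration over finite intervals can be exchanged. Using $\bar\ell\,\mathrm dz=\mathrm dN/N$, we obtain
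$$
|\mathbb E'\log(p/Y)|\le\int_0^\infty|\mathbb E'\ell-\bar\ell|\,\mathrm dz\le C\int_p^\infty\left(\frac1{\sqrt N}+\frac\Phi{\sqrt{N+k}}\right)\frac{\mathrm dN}{N}.
$$
Splitting the second term at $N=d$ shows that the last integral is at most $2/\sqrt p+\Phi\,(2+\log(d/p))/\sqrt d$. $\square$

## 4 Randomized strong rank-revealing QR

We now turn these estimates into factorizations. In this section $0<\epsilon\le1$ and $0<\delta\le1/2$.

### 4.1 Algorithms

The first algorithm draws all the pivots at once.

> **Algorithm 1** (one draw)
>
> **Input:** $M,k,d,\epsilon,\delta$. **Output:** a factorization (1).
>
> 1. Generate a Gaussian $\Omega\in\mathbb R^{d\times m}$ and form $M^{sk}=\Omega M$.
> 2. Draw $S$ from (8), with $b=\lceil3\epsilon^{-1}\log(n/\delta)\rceil$.
> 3. Move $S$ to the leading positions and perform $k$ steps of unpivoted QR on $M\Pi$.

A direct implementation of step 2 enumerates all $\binom nk$ sets. The second algorithm avoids this by randomizing the individual decisions of the Gu–Eisenstat algorithm. Its parameters are
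$$
\eta=\frac\epsilon8,\qquad T=2k+1+\Big\lceil\frac{k\log k}{2\eta}\Big\rceil,\qquad\beta=\frac1\eta\log\frac{3n^2T^2}{\eta\delta}.
$$
Every draw chooses an option with probability proportional to the $\beta$th power of its value.

> **Algorithm 2** (randomized interchanges)
>
> **Input:** $M,k,d,\epsilon,\delta$. **Output:** a factorization (1).
>
> 1. Generate a Gaussian $\Omega\in\mathbb R^{d\times m}$, form $M^{sk}=\Omega M$, and set $S=\emptyset$.
> 2. For $r=1,\dots,k$, draw an index $j\notin S$, with value $\operatorname{dist}(\Omega a_j,\operatorname{range}M^{sk}_S)$, and add it to $S$.
> 3. For $r=k+1,\dots,T$, draw and carry out one of the following options:
>    - replace $S$ by $S-i+j$, where $i\in S$ and $j\notin S$, with value $V(M^{sk}_{S-i+j})/V(M^{sk}_S)$;
>    - leave the loop, with value $e^{2\eta}$.
> 4. Move $S$ to the leading positions and perform $k$ steps of unpivoted QR on $M\Pi$.

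The values in steps 2 and 3 are obtained from the quantities maintained in [12], which can be updated in $O(dn)$ operations per draw. Counting a power as one operation, the selection costs $O(\epsilon^{-1}dnk\log(2k))$ operations. Forming the sketch costs $O(dmn)$, and the final factorization costs $O(mnk)$.

Options that lead to a dependent set have value zero and are never drawn. Once they are discarded, (4) and (5) show that steps 2 and 3 form a $(\beta,T)$-procedure.

### 4.2 Strong rank-revealing properties

Our main result concerns Algorithm 1. It also shows that the sketch estimates the trailing column norms, which [11, Theorem 4.2] obtains by embedding the range of $M$. Here $R^{sk}_{22}$ is the trailing block in the partial QR factorization of $M^{sk}\Pi$.

**Theorem 4.1.** *Let $M\in\mathbb R^{m\times n}$ have rank at least $k$, and let*
$$
d\ge k+450\,\epsilon^{-2}\log(n/\delta).
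$$
*With probability at least $1-\delta$, the set chosen by Algorithm 1 satisfies $\rho(M,S)\le1+\epsilon$, the factorization satisfies (2) with $f=1+\epsilon$, and*
$$
e^{-\epsilon/3}\gamma_j^2(R_{22})\le\frac{\gamma_j^2(R_{22}^{sk})}{p}\le e^{\epsilon/3}\gamma_j^2(R_{22}),\qquad1\le j\le n-k.
$$

*Proof.* Put $\Lambda=\log(n/\delta)>1$. Then $3\Lambda/\epsilon\le b\le4\Lambda/\epsilon$ and $16b\le p$.

Call an independent set $S$ of size $k$ *bad* if $\rho(M,S)>1+\epsilon$. For each bad $S$, fix an interchange $S'=S-i+j$ that attains $\rho(M,S)$. This choice does not involve $\Omega$.

We first bound the sketched ratio. If $V(M^{sk}_{S'})>e^{\epsilon/3}V(M^{sk}_S)$, then $\pi_S\le e^{-2b\epsilon/3}\pi_{S'}$. A given set equals $S'$ for at most $k(n-k)$ sets $S$. So, for each $\Omega$, the probability of drawing a bad set with this property is at most
$$
k(n-k)e^{-2b\epsilon/3}\le\delta^2/4.
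$$

Next, attach the following events to each independent set $S$ of size $k$:

- if $S$ is bad, the events $Y(S-i,i)>\nu e^{\epsilon/3}$ and $Y(S-i,j)<\nu e^{-\epsilon/3}$, where $\nu=p+1$;
- for each $l\notin S$ with $S+l$ independent, the events $Y(S,l)>pe^{\epsilon/3}$ and $Y(S,l)<pe^{-\epsilon/3}$.

At most $2n$ events are attached to each $S$. For each of them, apply Lemma 3.2 with $v$ the last column of the corresponding frame. By (6) we may take $\alpha=e^{-p\epsilon^2/54}$. Given that $S$ is drawn, the event therefore has probability at most
$$
\exp\Big(-\frac{p\epsilon^2}{108}+\frac{768\Lambda^2}{p\epsilon^2}\Big)\le e^{-2\Lambda}=\frac{\delta^2}{n^2}.
$$
Averaging over the drawn set, the total probability excluded is at most $\delta^2/4+2\delta^2/n<\delta$.

Outside the excluded events, (5) shows that a drawn bad set would satisfy $\rho(M,S)\le e^{2\epsilon/3}\le1+\epsilon$. Hence the drawn set is not bad, and Theorem 2.1 gives (2). The bounds on the column norms follow from (4). If $S+l$ is dependent, both of the corresponding norms are zero. $\square$

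Algorithm 2 achieves (2) in polynomial time, with more oversampling.

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $M\in\mathbb R^{m\times n}$ have rank at least $k$, and let*
$$
d\ge k+C_0\,\epsilon^{-5/2}\sqrt k\,\log^{3/2}(2k)\,\log\frac{n}{\epsilon\delta}\,\log\frac1\delta.
$$
*With probability at least $1-\delta$, the set chosen by Algorithm 2 satisfies $\rho(M,S)\le1+\epsilon$, and the factorization satisfies (2) with $f=1+\epsilon$.*

*Proof.* We first analyze the algorithm on the sketch. Define the loss of a draw as the logarithm of the largest available value divided by the drawn value. Let $L$ be the largest loss over all draws. Each draw has at most $n^2$ options, so
$$
\mathbb P(L>y)\le Tn^2e^{-\beta y},\qquad y\ge0.\tag{12}
$$

Let $V_*$ be the largest volume of $k$ columns of $M^{sk}$, and let $g_1\ge\dots\ge g_k>0$ be the largest values available in step 2. We claim that
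$$
V_*\le k^{k/2}g_1\cdots g_k,
$$
which is a variant of the bound for greedy selection in [4]. Consider the $R$ factor of the sketch after the first $k-1$ pivots. The entries of row $r<k$ are bounded in absolute value by $g_r$, and the remaining part of each column has norm at most $g_k$. Divide row $r$ by $g_{\min(r,k)}$. Every column now has norm at most $\sqrt k$, so any $k$ columns have volume at most $k^{k/2}$. By the Cauchy–Binet formula, undoing the scaling multiplies a volume by at most $g_1\cdots g_k$. This proves the claim.

Each interchange multiplies the sketched volume by at least $e^{2\eta-L}$. If $w$ interchanges are made, the final set therefore satisfies
$$
0\le\log\frac{V_*}{V(M^{sk}_S)}\le\frac k2\log k+kL+w(L-2\eta).\tag{13}
$$
If $L\le\eta$, then $w\le k+k\log k/(2\eta)<T-k$. In that case the option to leave the loop was drawn, and so $\rho(M^{sk},S)\le e^{3\eta}$. In every case, (13) gives $\log\rho(M^{sk},S)\le T(1+L)$. By (12),
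$$
\mathbb E\big[T(1+L)1_{\{L>\eta\}}\big]\le T^2n^2e^{-\beta\eta}(1+\eta+1/\beta)\le\eta\delta.
$$

Let $\mathcal B$ be the set of transcripts whose final set has $\rho(M,S)>1+\epsilon$. Suppose, for a contradiction, that $\mathbb P(\mathcal B)\ge\delta$. The preceding bounds give
$$
\mathbb E[\log\rho(M^{sk},S)\mid\mathcal B]\le4\eta=\epsilon/2.\tag{14}
$$

We now pass from the sketch to $M$. Put $q=\lceil\log(1/\delta)\rceil$. We have $T\le C\epsilon^{-1}k\log(2k)$ and $\beta\le C\epsilon^{-1}\log(n/(\epsilon\delta))$. The hypothesis on $d$ thus implies
$$
p\ge C_1\epsilon^{-1}q\beta\sqrt T\log(2k),
$$
where $C_1$ can be made as large as we wish by the choice of $C_0$. Hölder's inequality and Lemma 3.4 give
$$
\Phi=\mathbb E[s^2\mid\mathcal B]^{1/2}\le\delta^{-1/(2q)}\|s\|_{L^{2q}}\le\frac{32\sqrt e\,\epsilon\sqrt d}{C_1\log(2k)}.
$$
Also $p\ge C_1\epsilon^{-2}$ and $\log(ed/p)\le C\log(2k)$. For $C_1$ large enough, Lemma 3.5 applies and its bound is at most $\epsilon/10$.

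For $\tau\in\mathcal B$, choose an interchange $(i,j)$ that attains $\rho(M,S)$. It is a function of $\tau$ alone. By (5),
$$
\log\rho(M,S)\le\log\rho(M^{sk},S)+\frac12\log\frac{Y(S-i,i)}{p}-\frac12\log\frac{Y(S-i,j)}{p}.
$$
Take expectations given $\mathcal B$, and use (14) and Lemma 3.5. We obtain $\log(1+\epsilon)\le0.6\,\epsilon$. This contradicts $\log(1+\epsilon)\ge\epsilon\log2$. Hence $\mathbb P(\mathcal B)<\delta$, and Theorem 2.1 completes the proof. $\square$

## 5 Lower bounds on the sketch dimension

A *one-sketch method* consists of a random matrix $\Omega\in\mathbb R^{d\times m}$, with any distribution that does not depend on $M$, and a rule that returns $S$ from $(\Omega,\Omega M)$. The rule may be randomized and may use unlimited computation.

**Theorem 5.1.** *Fix $1\le k<n$, $f>1$, $0<\delta\le1/16$ and $d$. Suppose that, for arbitrarily large $m$, some one-sketch method with $d$ rows succeeds with probability at least $1-\delta$ on every $M\in\mathbb R^{m\times n}$ of full column rank.*

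(a) *If success means $\rho(M,S)\le f$, then*
$$
d-k+1\ge\frac{\log((n-k)/\delta)}{6(f-1)^2}.
$$

(b) *If success means only $\max_{i,j}|(R_{11}^{-1}R_{12})_{ij}|\le f$, then*
$$
d-k+1\ge\frac{\log((n-k)/\delta)}{36f^2}.
$$

*Proof.* By giving the rule more information, we may assume that $d\ge k-1$ and that $\Omega$ has orthonormal rows. Put $\nu=d-k+1$ and $N=n-k+1$. In case (a), take $\theta=0$ and $\alpha>f$. In case (b), take $\theta=1$ and $\alpha>2f$.

We use a random input. Let $j_*$ be uniform on $\{1,\dots,N\}$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Let $B$ have the columns $\theta e_0+e_j$, $1\le j\le N$, except that column $j_*$ is multiplied by $\alpha$. Set
$$
M_0=\begin{pmatrix}LI_{k-1}&\lambda Z\\0&B\end{pmatrix},\qquad M=m^{-1/2}FM_0,
$$
where $Z\in\mathbb R^{(k-1)\times N}$ and $F\in\mathbb R^{m\times(n+1)}$ are independent standard Gaussian matrices. We take $\lambda$, then $L$, and then $m$ sufficiently large.

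*Only one set can succeed.* Let $S_*=\{1,\dots,k-1,\ k-1+j_*\}$, and consider $M_0$ first. Suppose that $S$ consists of the first $k-1$ indices and $k-1+j$, with $j\ne j_*$. Passing to $S_*$ multiplies the volume by $\alpha$. Moreover, $R_{11}^{-1}R_{12}$, whose entries are least squares coefficients, has an entry equal to $\alpha\theta^2/(1+\theta^2)$. So $S$ violates the requirement strictly in both cases.

Suppose instead that $S$ omits an index $i<k$. Column $i$ is orthogonal to the other leading $k-2$ columns, but almost surely to none of the last $N$ columns. Its least squares coefficients on the selected columns among the last $N$ therefore form $L$ times a nonzero vector that does not depend on $L$. For large $L$, one of them exceeds $f$ in absolute value with probability close to one. By Theorem 2.1, this violates both requirements.

These quantities are continuous functions of the Gram matrix, and $M^TM\to M_0^TM_0$ in probability as $m\to\infty$. Hence the method returns $S_*$ with probability at least $1-3\delta/2$.

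*Only $\nu$ rows carry information.* Write $\Omega F=(G_1,G_2)$, where $G_1$ has $k-1$ columns. This is a standard Gaussian matrix independent of $\Omega$. The sketch is determined by
$$
G_1,\qquad\lambda Z+G_1^+G_2B,\qquad GB,
$$
where $G\in\mathbb R^{\nu\times(N+1)}$ contains the coordinates of $G_2$ in an orthonormal basis of $(\operatorname{range}G_1)^\perp$. The matrix $G$ is standard Gaussian and independent of $G_1$.

Replace the second item by $\lambda Z$. The resulting change in the joint law tends to zero in total variation as $\lambda\to\infty$, uniformly in $L$ and $m$. After the replacement, everything the rule sees apart from $GB$ is independent of $(j_*,GB)$. So there is a randomized estimator $\hat\jmath$, based on $GB$ alone, with $\mathbb P(\hat\jmath=j_*)\ge1-2\delta$.

*The testing bound.* Let $P_j$ be the law of $GB$ when $j_*=j$. Given $g_0=Ge_0$, the columns of $GB$ are independent. Column $j$ has law $\mathcal N(\alpha\theta g_0,\alpha^2I)$, and the others have law $\mathcal N(\theta g_0,I)$. For $j\ne j'$, the Kullback–Leibler divergence therefore satisfies
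$$
\mathrm{KL}(P_j\|P_{j'})\le\frac\nu2\Big[(\alpha-\alpha^{-1})^2+\theta^2(\alpha-1)^2(1+\alpha^{-2})\Big]\le\nu(\alpha-1)^2(2+\theta^2).
$$
Choose an ordered pair of distinct indices $(j,j')$ uniformly. The event $\hat\jmath=j$ has average probability at least $1-2\delta$ under $P_j$, and at most $2\delta/(n-k)$ under $P_{j'}$. The data processing inequality gives
$$
\nu(\alpha-1)^2(2+\theta^2)\ge(1-2\delta)\log\frac{n-k}{2\delta}-\log2\ge\frac13\log\frac{n-k}{\delta}.
$$
Let $\alpha$ decrease to $f$ in case (a), and to $2f$ in case (b). $\square$

For $k\le n/2$ and $\delta\le1/16$, Theorems 4.1 and 5.1(a) match. The least $d$ that guarantees $\rho(M,S)\le1+\epsilon$ with probability $1-\delta$, for all $m$, satisfies
$$
d-k+1=\Theta\big(\epsilon^{-2}\log(n/\delta)\big).
$$
By part (b), for fixed $f$ the same order is needed for (2) itself.

**Remark 5.1.** A scaled Gaussian matrix with $O(\epsilon^{-2}(k+\log(1/\delta)))$ rows is an $(\epsilon,\delta,k+1)$ oblivious subspace embedding for every $m$ [19]. This number does not depend on $n$. Theorem 5.1(b) therefore shows that the hypothesis of [11, Theorem 4.3] is insufficient, whatever rule selects the pivots. Theorems 4.1 and 4.2 of [11] are not affected.

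Our last result shows that the factor $\log(n/k)$ from the union bound is real if one accepts an arbitrary strong RRQR of the sketch.

**Proposition 5.1.** *Let $\Omega$ be Gaussian, $n\ge Ck$ and $p\ge C\log n$, with $C$ sufficiently large. Put $\lambda=\sqrt{k\log(n/k)/d}$ and $M=\operatorname{diag}(\lambda,1,\dots,1)\in\mathbb R^{n\times n}$. With probability at least $0.9$, there is a set $S$ of size $k$ with $\rho(M^{sk},S)\le2$ and $\rho(M,S)\ge\lambda$.*

*Proof.* Condition on the first column $g$ of $\Omega$, and rotate it onto the first coordinate axis. Write the other columns as $(x_j,h_j)\in\mathbb R\times\mathbb R^{d-1}$, and let $H$ have columns $h_j$. Let $S\subset\{2,\dots,n\}$ index the $k$ largest values of $|x_j|$. Since $1\notin S$, we have $\rho(M,S)\ge\lambda$.

For large $n/k$, we have $\mathbb P(x_j^2\ge\log(n/k))\ge(k/n)^{3/4}$. By Chebyshev's inequality, at least $k$ indices satisfy $x_j^2\ge\log(n/k)$ with probability at least $0.95$. In that case $\|x_S\|^2\ge k\log(n/k)$.

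For $A\subset\{2,\dots,n\}$ of size $k$,
$$
V(M^{sk}_A)^2=V(H_A)^2\Big(1+\frac{\|x_A\|^2}{c_A}\Big),\qquad c_A=\frac{\|x_A\|^2}{x_A^T(H_A^TH_A)^{-1}x_A}.
$$
The matrix $H$ is independent of $x$, and hence of $S$. For $i\in S$ and $j\in\{2,\dots,n\}\setminus(S-i)$, both $c_{S-i+j}$ and $V(H_{S-i+j})^2/V(H_{S-i})^2$ are therefore $\chi^2_p$ variables given $x$. By (6), with probability at least $0.95$, all these $O(n^2)$ variables lie in $[p/\sqrt2,\sqrt2\,p]$ and $\|g\|^2\le2d$.

Assume both events. An interchange that brings in a column $j\ne1$ does not increase $\|x_S\|$, so it multiplies the squared sketched volume by at most $2\cdot2$. An interchange that brings in column $1$ gives the squared volume $\lambda^2\|g\|^2V(H_{S-i})^2$. The factor is then at most $2\lambda^2\|g\|^2/\|x_S\|^2\le4$. $\square$

## 6 Conclusions

The pivots of a strong RRQR factorization of any matrix can be chosen from a Gaussian sketch with oversampling $O(\epsilon^{-2}\log(n/\delta))$, and this order is optimal for $k\le n/2$. For fixed $\epsilon$ and $\delta$, a randomized interchange algorithm achieves the same bounds in polynomial time, with oversampling $\sqrt k$ up to logarithmic factors.

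We do not know whether the optimal oversampling can be attained in polynomial time. The upper bounds use the Gaussian distribution in an essential way, and their extension to sparse or Hadamard-based sketches remains open. We have not optimized the constants or tested the algorithms numerically.
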